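# STM: A Biased Stochastic Variance Reduction Method with the Exact Optimal Linear Rate for Large-scale Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chauhan, Sharma and Dahiya [1] bound the expected error of their method SAAG-IV after $s$ epochs by $C^s$ times the initial error plus a constant $V$. We remove $V$ and determine the best possible $C$ under independent sampling. Suppose that the data form $m$ mini-batches, the losses are convex and $L$-smooth, and the regularizer, smooth or not, is $\mu$-strongly convex. Put $\kappa=L/\mu$ and let $\tau\in(0,1)$ solve
$$\tau^2=\frac1{\kappa+1}+\frac m\kappa(1-\tau)(3+\tau).$$
We propose the Stochastic Triple Momentum (STM) method, which has $V=0$ and $C=(1-\tau/m)^m$. We prove, for every $m$ and $\kappa$, that no method based on independently sampled mini-batches has a smaller dimension-free factor. With $n$ mini-batches of size one and $1\ll n\ll\kappa$, the optimal rate is $\exp(-(\sqrt3+o(1))k/\sqrt{n\kappa})$ after $k$ gradients. This exponent is three times the best earlier one known to us.

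## 1 Introduction

Training on a large dataset is expensive because every full gradient reads all the data. Variance reduction methods read a small random part of the data in each iteration and still converge linearly. The order of their best possible rate has been known for a decade. This paper determines the rate exactly.

### 1.1 Optimization Problem

We study
$$\min_{w\in\mathbb R^d}\ F(w)=f(w)+g(w),\qquad f(w)=\frac1n\sum_{i=1}^nf_i(w).\tag{1}$$
Each $f_i$ is convex with an $L$-Lipschitz gradient. The regularizer $g$ is proper, closed and convex, and its proximal map is available.

Our main results take $g$ to be $\mu$-strongly convex. This covers all the problems in the experiments of [1]: $l_2$-regularized and elastic-net logistic regression, and the squared-hinge SVM. It also covers strongly convex components, because a common quadratic term can be moved from the $f_i$ into $g$.

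### 1.2 Solution Techniques for Optimization Problem

Proximal gradient descent needs $O(n(1+\kappa)\log(1/\epsilon))$ component gradients to reach accuracy $\epsilon$. The variance reduction methods SAG [2], SVRG [3] and SAGA [4] lower the cost to $O((n+\kappa)\log(1/\epsilon))$. Accelerated methods [5, 6, 7, 8] lower it further to $O((n+\sqrt{n\kappa})\log(1/\epsilon))$.

For $1\ll n\ll\kappa$, the accelerated rates take the form $\exp(-c_0k/\sqrt{n\kappa})$. The largest constant we know for gradient-based methods is $c_0=1/\sqrt3$, obtained by SSNM [7]. The lower bound of Lan and Zhou [5] gives $c_0\le4$ for linear-span methods with independent sampling. We close this gap at $c_0=\sqrt3$.

### 1.3 Research Contributions

(a) We propose STM, which uses one mini-batch gradient and one proximal step per iteration. It converges to the exact solution with the factor $1-\tau/m$ per iteration, for smooth and non-smooth regularizers (Theorem 1).

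(b) We prove a lower bound with exactly the same factor for all $m$ and $\kappa$ (Theorem 3). It applies to arbitrary randomized methods under this sampling, with no linear-span restriction.

(c) We show that non-uniform independent sampling cannot improve the rate. As $\kappa/m\to\infty$, even an adaptively chosen order can improve the exponent by a factor of at most $2/\sqrt3<1.16$ (Theorem 4).

(d) We cover the remaining cases of [1] with no assumption on the iterates (Theorem 2). This is a consequence of (a), and we do not claim that it is optimal.

## 2 Notations and Related Work

### 2.1 Notations

The data are divided once into $m$ mini-batches $B_1,\dots,B_m$ of size $b$, so $n=mb$. We write $h_j=\frac1b\sum_{i\in B_j}f_i$. Then $f=\frac1m\sum_jh_j$, and each $h_j$ is convex and $L$-smooth. The usual incremental setting is $b=1$, $m=n$. An epoch consists of $m$ iterations.

The starting point is $\tilde w^0$, a minimizer is $w^*$, the optimal value is $F^*$, and $R=\|\tilde w^0-w^*\|$. The proximal map is $\mathrm{Prox}^g_a(z)=\arg\min_w\{g(w)+\|w-z\|^2/(2a)\}$.

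Put $\kappa=L/\mu$ and $\sigma=1/(\kappa+1)$. Let $\tau$ be the root in $(0,1)$ of
$$\tau^2=\sigma+\frac m\kappa(1-\tau)(3+\tau).\tag{2}$$
The left side minus the right side increases on $[0,1]$ and changes sign, so this root exists and is unique. Dropping $\sigma$ from (2) gives
$$\tau\ge\frac3{1+\sqrt{4+3\kappa/m}}.\tag{3}$$
As $\kappa/m\to\infty$, we have $\tau\sim\sqrt{(3m+1)/\kappa}$.

### 2.2 Related Work

For a single function, the exact rate is known. The triple momentum method of Van Scoy, Freeman and Lynch [11] has the factor $(1-\sqrt\sigma)^2$. Drori and Taylor [13] proved this optimal, and they also gave an optimal method for every finite horizon [12]. When $m=1$, equation (2) gives $1-\tau=(1-\sqrt\sigma)^2$. Our results extend this theory to every $m$, and we claim no novelty for $m=1$, with or without a proximal step.

For finite sums, the closest work is that of Zhou, So and Cheng [8]. They improve the constants of variance reduction methods by separating out the strong convexity and using interpolation inequalities. We use both ideas. Point-SAGA [18] and its refinement in [8] need the proximal maps of the losses, which form a stronger oracle than ours. Driggs, Liang and Schönlieb [14] give a general analysis of biased estimators.

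The lower bounds of [5, 9] establish the order of the complexity. Hannah et al. [10] show that repeated full passes give a further gain when $n\gg\kappa$.

Several other ingredients come from earlier work:

- The gradient table is that of SAGA [4].
- Separate query points for the components appear in [5, 7].
- The variable $z_k$ is updated as in three-operator splitting [15].
- The quantity $E_j$ in our potential comes from the analyses in [8, 12].
- Smoothed maxima as hard functions appear in [13, 16], and we hide them by a random rotation as in [9].

The new parts are the damped table update with its exact potential, and a hard problem in which progress on each mini-batch depends linearly on progress on all the others.

## 3 SAAG-IV and Its Residual

At an iterate $w$ with snap point $\tilde w$, SAAG-IV uses the estimator
$$\nabla h_j(w)-\tfrac1m\nabla h_j(\tilde w)+\nabla f(\tilde w).$$
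The four theorems of [1] have the form
$$\mathbb E[F(\tilde w^s)-F^*]\le C^s[F(\tilde w^0)-F^*]+V.\tag{4}$$
They assume that the error at the start of each epoch is at most a constant multiple of the error at the snap point. In the two strongly convex cases, the stated $C$ is below one only if $m>\kappa$.

Removing $V$ requires a change of method. At $w=\tilde w=w^*$, the estimator equals $\nabla f(w^*)+(1-\frac1m)\nabla h_j(w^*)$. The solution is therefore in general not a fixed point of SAAG-IV.

## 4 STM Algorithm

STM stores a point $q_j$ and an adjusted gradient $r_j$ for each mini-batch. It predicts the gradient of the sampled mini-batch, uses the prediction to choose a query point, and updates its state by the prediction error. Each mini-batch has its own query point, so the update direction is in general a biased estimate of a subgradient of $F$ at $w_k$.

The parameters are
$$\gamma=\frac{1+\tau}2,\qquad a=\frac{1+\tau}{\tau L},\qquad \eta=\frac{(\tau+\sigma)^2}{2m\tau\sigma L}.\tag{5}$$

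**Algorithm 1 (STM).**

*Initialize* $r_j=\nabla h_j(\tilde w^0)$ and $q_j=\tilde w^0-r_j/L$ for all $j$. Maintain $\bar r=\frac1m\sum_jr_j$ throughout, and set $z_0=\tilde w^0-a\bar r$.

*For* $k=0,1,2,\dots$:

1. Set $w_k=\mathrm{Prox}^g_a(z_k)$ and $v_k=(z_k-w_k)/a$.
2. Draw $j$ uniformly from $\{1,\dots,m\}$, independently of the past.
3. Form the prediction $c=r_j-\bar r-v_k$.
4. Set $x=\tau w_k+(1-\tau)(q_j+c/L)$ and $\Delta=\nabla h_j(x)-c$.
5. Update $q_j\leftarrow x-\nabla h_j(x)/L$, $\ r_j\leftarrow r_j+\gamma\Delta$, and $z_{k+1}=z_k-\eta\Delta$.

*Output* $\tilde w^s=w_{sm}$ after $s\ge1$ epochs.

An iteration costs one mini-batch gradient, one proximal step and $O(d)$ further operations. The tables hold $2m$ vectors. This is the same order of memory as SSNM, and more than SAAG-IV needs.

## 5 Analysis

**Theorem 1** (Strongly convex problem, smooth or non-smooth regularizer). *Let $g$ be $\mu$-strongly convex. For every $m\ge1$, $\kappa>0$ and $k\ge0$, STM satisfies*
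$$\mathbb E\|w_k-w^*\|^2\le2(\kappa+1)\Big(1-\frac\tau m\Big)^kR^2,\qquad 
\mathbb E[F(w_k)-F^*]\le(\kappa+1)\Big(1-\frac\tau m\Big)^kLR^2.$$
*In particular, with $C_*=(1-\tau/m)^m\le e^{-\tau}$,*
$$\mathbb E[F(\tilde w^s)-F^*]\le2\kappa(\kappa+1)\,C_*^s\,[F(\tilde w^0)-F^*].$$

**Theorem 2** (Non-strongly convex regularizer, smooth or non-smooth). *Let $g$ be convex and let $F$ have a minimizer. For any $\mu>0$, STM run with the regularizer $g+\frac\mu2\|\cdot-\tilde w^0\|^2$ satisfies*
$$\mathbb E[F(\tilde w^s)-F^*]\le(\kappa+1)LR^2\,C_*^s+\frac{\mu R^2}2.$$
*If $F$ is $\mu_F$-strongly convex, take $\mu=\mu_F/4$ and restart from the output after every $s\ge1$ epochs, where $2\kappa(\kappa+1)C_*^s\le1$. Each run then at least halves the expected error.*

For the lower bounds, a *method* starts at $\tilde w^0=0$ and works in rounds. Each round has a set $I$ of mini-batches. The method sees $I$, chooses at most $Q$ points, and receives the values and gradients of the losses in these mini-batches at those points. Its points and its output $w_{\rm out}$ may be arbitrary measurable functions of its random seed and of everything it has seen. It knows $g$, $L$ and $\mu$.

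In a *full round*, $I=\{1,\dots,m\}$. In a *sampled round*, $I$ consists of one independent uniform index. STM uses one full round followed by sampled rounds. SVRG, Katyusha and constant-step SAAG-IV alternate between the two kinds.

**Theorem 3** (Matching lower bound). *Fix $m,L,\mu,Q$ and $\epsilon\in(0,1)$. Fix any arrangement of $J$ full rounds and $K$ sampled rounds. There is a dimension $d$ such that, for every method, some problem (1) with $g=\frac\mu2\|\cdot\|^2$ and $R>0$ has*
$$\mathbb E\|w_{\rm out}-w^*\|^2\ge(1-\epsilon)(1-\tau)^J\Big(1-\frac\tau m\Big)^KR^2.\tag{6}$$

**Theorem 4** (Other sampling rules). *Theorem 3 has the following variants.*

*(a) If one full round is followed by $K$ indices drawn independently from any fixed distribution, the right side of (6) becomes*
$$\frac{1-\epsilon}m(1-\tau)\Big(1-\frac\tau m\Big)^KR^2.$$

*(b) If there are $K$ rounds and the method chooses one index in each, possibly adaptively, it becomes*
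$$(1-\epsilon)\Big(1-\sqrt{\frac m{m+\kappa}}\Big)^{2K/m}R^2.$$

The proofs are in Appendix A. On the hard problems,
$$\frac\mu2\|w-w^*\|^2\le F(w)-F^*\le\frac{L+\mu}2\|w-w^*\|^2,$$
so the lower bounds give the same rates for function values.

After one full round and $K$ sampled rounds, Theorems 1 and 3 place the dimension-free minimax value of $\mathbb E\|w_{\rm out}-w^*\|^2/R^2$ between
$$(1-\tau)(1-\tau/m)^K\qquad\text{and}\qquad2(\kappa+1)(1-\tau/m)^K.$$
The prefactors do not depend on $K$, so $C_*$ is exactly the optimal factor per epoch.

By (3), for $b=1$ the expected error falls to $\epsilon$ times its initial value within
$$n+\left\lceil\frac{n+\sqrt{4n^2+3n\kappa}}3\,\log\frac{2(\kappa+1)^2}\epsilon\right\rceil$$
gradients. For example, when $n=10^4$ and $\kappa=10^6$, the factor per epoch is about $0.850$, against about $0.944$ in the guarantee of [7].

Methods that repeat full rounds cannot have a factor below $1-\tau$ per pass through the data, by (6). As $\kappa/m\to\infty$, they therefore gain nothing over STM in the leading term of the exponent. When $\kappa\ll m$, they can be faster [10].

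For arbitrary orders and $\kappa/m\to\infty$, Theorem 4(b) limits the exponent per epoch to $(2+o(1))\sqrt{m/\kappa}$. STM attains $(1+o(1))\sqrt{(3m+1)/\kappa}$.

All these statements concern a fixed division into mini-batches. Drawing a fresh subset of size $b$ in every iteration is a different model when $1<b<n$, and Theorem 3 does not apply to it.

## 6 Conclusion

For a strongly convex regularizer, STM removes the residual in (4), the assumption on the iterates, and the restriction $m>\kappa$. Its contraction factor comes from the quadratic equation (2) and cannot be improved under independent sampling. We have not determined the exact rate for freely chosen orders, for strong convexity that holds only for the average loss, or for non-strongly convex problems.

## Appendix A: Proofs

Dividing $F$ by $L$ leaves $w_k$, $z_k$ and $q_j$ unchanged. We therefore take $L=1$, so that $\mu=1/\kappa$ and $\sigma=\mu/(1+\mu)$. We use the hypotheses in the following forms.

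**Assumption 1** (Smoothness). Each $h_j$ is convex and $1$-smooth. Equivalently [17, Theorem 2.1.5], for all $x,x'$,
$$h_j(x')\ge h_j(x)+\langle\nabla h_j(x),x'-x\rangle+\tfrac12\|\nabla h_j(x')-\nabla h_j(x)\|^2.\tag{7}$$

**Assumption 2** (Strong convexity). The function $g$ is $\mu$-strongly convex. In particular, $\langle v-v',w-w'\rangle\ge\mu\|w-w'\|^2$ whenever $v\in\partial g(w)$ and $v'\in\partial g(w')$.

### A.1 Lemmas for the upper bound

Put
$$\chi=1-\gamma^2=\frac{(1-\tau)(3+\tau)}4,\qquad\Omega=\frac\tau{2\eta}=\frac{m\tau^2\sigma}{(\tau+\sigma)^2}.$$

**Lemma 1** (Parameter identities).
$$\tau^2-\sigma=4m\mu\chi,\qquad\frac{(\tau+\sigma)^2}{4\sigma}=\gamma^2+m\chi,\qquad\frac{\tau\eta}2+\gamma^2\Big(1-\frac1m\Big)=1.$$

*Proof.* The first identity is (2). Since $(1-\sigma)\mu=\sigma$,
$$(\tau+\sigma)^2-\sigma(1+\tau)^2=(1-\sigma)(\tau^2-\sigma)=4m\sigma\chi.$$
This gives the second. Dividing the second by $m$ gives the third. ∎

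**Lemma 2** (Regularizer bound). *If $\langle v,w\rangle\ge\mu\|w\|^2$, then*
$$\langle v,w\rangle+\|v\|^2\ge\frac\Omega m\|w+av\|^2.$$

*Proof.* We have $1+a\mu=(1+\mu)(\tau+\sigma)/\tau$, and hence $\Omega/m=\mu(1+\mu)/(1+a\mu)^2$. Let $\omega=a\sqrt{\mu(1+\mu)}/(1+a\mu)$. Since $a-1=1/\tau$ and $\tau^2\ge\sigma$,
$$(1+a\mu)^2-a^2\mu(1+\mu)=1+\mu-\mu/\tau^2\ge0.$$
Thus $\omega\le1$.

Write $v=\mu w+e$, where $\langle e,w\rangle\ge0$. The left side of the claim minus the right side equals
$$\big(1+2\mu-2\omega\sqrt{\mu(1+\mu)}\big)\langle e,w\rangle+(1-\omega^2)\|e\|^2.$$
Both terms are non-negative, because $2\sqrt{\mu(1+\mu)}\le1+2\mu$. ∎

Let $x_j$ be the most recent query point of $h_j$, so that $q_j=x_j-\nabla h_j(x_j)$. Write $y_j=\nabla h_j(x_j)$ and $\rho_j=r_j-\bar r$. A hat denotes the deviation of a variable from its value at the solution. These values are $w^*$ and
$$v^*=-\nabla f(w^*),\quad z^*=w^*+av^*,\quad y_j^*=\nabla h_j(w^*),\quad\rho_j^*=y_j^*+v^*,\quad q_j^*=w^*-y_j^*.$$
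Note that $\sum_j\hat\rho_j=0$ and $\hat z=\hat w+a\hat v$. Since $v_k\in\partial g(w_k)$ and $v^*\in\partial g(w^*)$, we also have $\langle\hat v,\hat w\rangle\ge\mu\|\hat w\|^2$.

Define
$$E_j=h_j(x_j)-h_j(w^*)-\langle y_j^*,x_j-w^*\rangle-\tfrac12\|\hat y_j\|^2,$$
$$\Phi=\sum_jE_j+\sum_j\|\hat\rho_j\|^2+\Omega\|\hat z\|^2.$$

**Lemma 3** (One-step contraction). *We have $0\le E_j\le\langle\hat y_j,\hat q_j\rangle$, and*
$$\mathbb E[\Phi_{k+1}\mid\text{past}]\le(1-\tau/m)\Phi_k.$$

*Proof.* Applying (7) to $x_j$ and $w^*$ in both orders gives the bounds on $E_j$.

Suppose that $j$ is drawn, and mark updated quantities with $+$. Inequality (7) with $x=x_j^+$ and $x'=x_j$ rearranges to
$$E_j^+\le E_j+\langle\hat y_j^+,\hat q_j^+-\hat q_j\rangle.$$
Combine this with $E_j^+\le\langle\hat y_j^+,\hat q_j^+\rangle$, using the weights $1-\tau$ and $\tau$:
$$E_j^+\le(1-\tau)E_j+\langle\hat y_j^+,\hat q_j^+-(1-\tau)\hat q_j\rangle.$$

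Let $\hat c=c-y_j^*=\hat\rho_j-\hat v$. Steps 4 and 5 give
$$\hat y_j^+=\hat c+\Delta,\qquad\hat q_j^+-(1-\tau)\hat q_j=\tau\hat w-\tau\hat c-\Delta.$$
By (5), $\tau\hat w-(1+\tau)\hat c=\tau\hat z-2\gamma\hat\rho_j$. Therefore
$$E_j^+\le(1-\tau)E_j+\tau\langle\hat c,\hat w-\hat c\rangle+\langle\Delta,\tau\hat z-2\gamma\hat\rho_j\rangle-\|\Delta\|^2.$$

The other two parts of $\Phi$ change as follows:
$$\sum_i\|\hat\rho_i^+\|^2=\sum_i\|\hat\rho_i\|^2+2\gamma\langle\Delta,\hat\rho_j\rangle+\gamma^2\Big(1-\frac1m\Big)\|\Delta\|^2,$$
$$\Omega\|\hat z^+\|^2=\Omega\|\hat z\|^2-\tau\langle\Delta,\hat z\rangle+\frac{\tau\eta}2\|\Delta\|^2.$$
Add the last three displays. The terms linear in $\Delta$ cancel, and the quadratic ones cancel by Lemma 1. This leaves
$$\Phi^+\le\Phi-\tau E_j+\tau\langle\hat\rho_j-\hat v,\ \hat w-\hat\rho_j+\hat v\rangle.$$
Averaging over $j$ and using $\sum_j\hat\rho_j=0$ gives
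$$\mathbb E[\Phi^+\mid\text{past}]\le\Phi-\frac\tau m\Big[\sum_jE_j+\sum_j\|\hat\rho_j\|^2+m\big(\langle\hat v,\hat w\rangle+\|\hat v\|^2\big)\Big].$$
By Lemma 2, the bracket is at least $\Phi$. ∎

### A.2 Lemmas for the lower bound

Choose $P\in(0,1)$, $D\in[0,1)$, a number $\delta$ with $0<\delta<\min\{1-P,1-D\}$, and an integer $N\ge1$. Put
$$A=m\mu+(m-1)D,\qquad\alpha=\frac{P(1-P-\delta)}{(P+A)(1+A+\delta)},\qquad\beta=\frac{D(1-D-\delta)}{(P+A)(1+A+\delta)}.$$
Let $T$ be the $m\times m$ matrix with $\alpha$ on the diagonal and $\beta$ elsewhere. Its row and column sums equal $\lambda=\alpha+(m-1)\beta$. Since $(m-1)D<A$, we have $\lambda<1$. Vector inequalities below are entrywise, and $\mathbf1$ denotes an array of ones.

For $y\in\mathbb R^{m\times N}$, regard the row $y_i$ as the step function equal to $y_{il}$ on $(l-1,l]$. Let $e^j\in\mathbb R^{m\times N}$ have entries $-A$ in row $j$ and $D$ elsewhere. For $\nu\in[0,N]^m$, define
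$$\begin{aligned}\Psi_{j,\nu}(y)={}&\langle e^j,y\rangle+P\int_0^{\nu_j}(1+A-y_j)+D\sum_{i\ne j}\int_0^{\nu_i}(1-D-y_i)\\&-(P+A)\int_0^{(T\nu)_j}\big(1+A-\max\{y_j,-\delta\}\big).\end{aligned}$$
The function $H_j=\max_\nu\Psi_{j,\nu}$ is convex and Lipschitz.

Put $y^j=\mathbf1-e^j$, and choose $R_0$ so that $\|y^j\|^2-R_0\le H_j(y^j)$ for all $j$. For a $d\times mN$ matrix $U$ with orthonormal columns $u_{il}$, define
$$G_j(x)=\max\{H_j(U^\top x),\ \|x\|^2-R_0\},\qquad h_j(w)=\min_x\Big\{G_j(x)+\tfrac12\|x-w\|^2\Big\}.\tag{8}$$
As a Moreau envelope, $h_j$ is convex and $1$-smooth, and $\nabla h_j(w)=w-x$ for the minimizer $x$ in (8). The hard problem has $f_i=h_j$ for $i\in B_j$, and $g=\frac\mu2\|\cdot\|^2$.

**Lemma 4** (Solution of the hard problem). *The minimizer is $w^*=U\mathbf1$. Hence $R^2=mN$.*

*Proof.* All the integrands vanish at $y^j$, so $H_j(y^j)=\langle e^j,y^j\rangle$. Also $H_j\ge\Psi_{j,0}=\langle e^j,\cdot\rangle$. Thus $e^j\in\partial H_j(y^j)$, and the choice of $R_0$ gives $Ue^j\in\partial G_j(Uy^j)$.

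Since $U\mathbf1=Uy^j+Ue^j$, it follows that $\nabla h_j(U\mathbf1)=Ue^j$. Finally, $\frac1m\sum_je^j=-\mu\mathbf1$, so $\nabla F(U\mathbf1)=0$. ∎

Because $H_j$ grows at most linearly, there is $R_1\ge2\sqrt{mN}$, independent of $d$ and $U$, such that $G_j(x)=\|x\|^2-R_0$ for all $j$ whenever $\|x\|\ge R_1/3$.

For $t\in\{0,\dots,N\}^m$, let $Z(t)=\{(i,l):l\le t_i\}$. This set will index the columns still hidden from the method. Call $w$ *$t$-safe* if $\|w\|\ge R_1$, or if $|\langle u_{il},w\rangle|\le\delta$ for all $(i,l)\in Z(t)$.

**Lemma 5** (Information in one query). *Obtain $t'$ from $t$ by replacing $t_j$ with $\min\{t_j,\lfloor(Tt)_j\rfloor\}$. There is a function $h_j^t$, determined by the columns of $U$ outside $Z(t')$, that has the same value and gradient as $h_j$ at every $t$-safe point.*

*Proof.* The function $\Psi_{j,\nu}$ is a sum of convex functions of single entries. If $\nu\ge t$, then $T\nu\ge Tt$, and these summands have three properties:

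- For $i\ne j$ and $l\le t_i$, the summand in $y_{il}$ is constant.
- For $l\le t_j$, the summand in $y_{jl}$ has slopes in $[-(P+A),0]$.
- For $l\le t_j'$, that summand is a constant plus $(P+A)\max\{-\delta-y_{jl},0\}$.

Consequently,
$$H_j^t(y)=\max_{\nu\ge t}\Psi_{j,\nu}(y)-(P+A)\sum_{l\le t_j'}\max\{-\delta-y_{jl},0\}$$
is convex, is at most $H_j$, and does not depend on the entries in $Z(t')$. On $Z(t)$, its subgradients have entries in $[-(P+A),0]$ in row $j$ and zero entries in the other rows.

Define $G_j^t$ and $h_j^t$ by (8) with $H_j^t$ in place of $H_j$. Let $w$ be $t$-safe, and let $x$ be the minimizer that defines $h_j^t(w)$. It suffices to prove $G_j(x)=G_j^t(x)$. Indeed, $G_j\ge G_j^t$, so $x$ is then also the minimizer that defines $h_j(w)$.

Suppose first that $\|w\|\ge R_1$. The point $w/3$ minimizes $\|\cdot\|^2-R_0+\frac12\|\cdot-w\|^2$. Both $G_j$ and $G_j^t$ dominate $\|\cdot\|^2-R_0$ and equal it at $w/3$. So $x=w/3$, and the claim holds.

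Now suppose that $\|w\|<R_1$, and put $y=U^\top x$. Optimality gives
$$w-x=\theta U\xi+2(1-\theta)x$$
for some $\theta\in[0,1]$ and $\xi\in\partial H_j^t(y)$. Hence $y=(U^\top w-\theta\xi)/(3-2\theta)$. On $Z(t)$ we therefore have
$$-\delta\le y_{jl}\le P+A+\delta,\qquad|y_{il}|\le\delta\quad(i\ne j).\tag{9}$$

For any $\nu$, let $\bar\nu=\max\{\nu,t\}$. Each interval $(\nu_i,\bar\nu_i]$ lies in $(0,t_i]$, where (9) applies. The last integrand in $\Psi_{j,\nu}$ is at most $1+A+\delta$ everywhere. Thus
$$\begin{aligned}\Psi_{j,\bar\nu}(y)-\Psi_{j,\nu}(y)\ge{}&P(1-P-\delta)(\bar\nu_j-\nu_j)+D(1-D-\delta)\sum_{i\ne j}(\bar\nu_i-\nu_i)\\&-(P+A)(1+A+\delta)\big(T(\bar\nu-\nu)\big)_j.\end{aligned}$$
The right side is zero by the definition of $T$. So the maximum defining $H_j(y)$ is attained at some $\nu\ge t$. The terms subtracted in $H_j^t(y)$ vanish by (9). Hence $H_j(y)=H_j^t(y)$, as required. ∎

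For the sets $I_1,I_2,\dots$ used in successive rounds, define $p^0=\mathbf1\in\mathbb R^m$ and
$$p_j^k=\begin{cases}(Tp^{k-1})_j,&j\in I_k,\\p_j^{k-1},&j\notin I_k.\end{cases}\tag{10}$$
Let $\bar p$ be the mean of the entries after the last round. If the sets are drawn independently of the method, put $p_*=\mathbb E\bar p$. If the method chooses them, let $p_*$ be the minimum of $\bar p$ over all permitted sequences.

**Lemma 6** (Reduction to the recursion). *Fix $P,D,\delta,Q$, the number of rounds, and $\zeta>0$. There are $N$ and $d$ such that, for every method, some $U$ gives*
$$\mathbb E\|w_{\rm out}-w^*\|^2\ge(1-\delta)^2(p_*-\zeta)R^2.$$

*Proof.* Draw $U$ uniformly and simulate the method as follows. Start with $t^0=N\mathbf1$. In round $k$, answer with the functions $h_j^{t^{k-1}}$ for $j\in I_k$. For these $j$, set
$$t_j^k=\min\{t_j^{k-1},\lfloor(Tt^{k-1})_j\rfloor\},$$
and leave the other entries unchanged.

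We first compare $t^k$ with $p^k$. We have $Tp^0\le p^0$. If $Tp^{k-1}\le p^{k-1}$, then $Tp^{k-1}\le p^k\le p^{k-1}$, and so $Tp^k\le p^k$. Hence the sequence $p^k$ is non-increasing. Since $\lambda/(1-\lambda)+1=1/(1-\lambda)$, induction now gives
$$t^k\ge Np^k-\frac1{1-\lambda}\mathbf1.\tag{11}$$

Next, expose each column of $U$ when its index leaves $Z(t^k)$. The seed, the sampled indices and the exposed columns determine the next queries. They also determine which columns are exposed next. Conditionally on this information, each hidden column is therefore uniform on the unit sphere of a subspace of dimension at least $d-mN$.

For a query or output $w$ with $\|w\|<R_1$, and a column $u_{il}$ hidden at that time, Chebyshev's inequality gives
$$\Pr\big(|\langle u_{il},w\rangle|>\delta\big)\le\frac{R_1^2}{\delta^2(d-mN)}.$$
The number of such pairs is bounded independently of $d$. For large $d$, all queries and the output are therefore safe with probability at least $1-\zeta/2$.

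On this event, Lemma 5 shows that the simulation coincides with the real run. Moreover, for the final vector $t$,
$$\|w_{\rm out}-w^*\|^2\ge(1-\delta)^2\sum_it_i.$$
If $\|w_{\rm out}\|<R_1$, this follows by projecting onto the hidden columns. Otherwise the left side is at least $mN$.

Choose $N$ with $1/(N(1-\lambda))\le\zeta/2$, and then choose $d$. Taking expectations and using (11) proves the bound on average over $U$. It therefore holds for some fixed $U$. ∎

**Lemma 7** (Choice of constants). *Let*
$$D=\frac\sigma{\tau+\sigma},\qquad A=m\mu+(m-1)D,\qquad P=\frac{\tau-(1-\tau)A}2.$$
*Then $P,D\in(0,1)$, and $\lambda\to1-\tau$ as $\delta\to0$.*

*Proof.* Clearly $0<D<1$. Lemma 1 gives
$$\chi m\mu=\frac{\tau^2-\sigma}4,\qquad(1+(m-1)\chi)D=\frac{\tau+\sigma}4.$$
Adding these yields
$$\chi A+D=\gamma\tau/2.\tag{12}$$
Hence $(1-\tau)A<\tau(1+\tau)/(3+\tau)<\tau$, so $0<P<1/2$.

Since $P+A=\tau/2+\gamma A$, equation (12) gives
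$$\gamma(P+A)=A+D=m(\mu+D)=\frac{2\gamma m\mu}{\tau+\sigma}.$$
Thus $\frac\tau2(P+A)=m\mu(1-D)$. Using the definition of $P$ in the first two steps and (12) in the third, we obtain
$$\begin{aligned}P(1-P)-(1-\tau)(P+A)(1+A)&=P^2-(1-\tau)A(1+A)\\&=\tfrac{\tau^2}4-\chi A^2-(1-\gamma\tau)A\\&=\tfrac\tau2(P+A)-A(1-D)\\&=-(m-1)D(1-D).\end{aligned}$$
This says that $\alpha+(m-1)\beta=1-\tau$ at $\delta=0$. ∎

### A.3 Proofs of the theorems

**Proof of Theorem 1** (Strongly convex problem with STM).

Let $e=\tilde w^0-w^*$ and $\bar y=\nabla f(\tilde w^0)-\nabla f(w^*)$. Initially, $\hat q_j=e-\hat y_j$ and $\hat\rho_j=\hat y_j-\bar y$. The bound $E_j\le\langle\hat y_j,\hat q_j\rangle$ gives
$$\sum_jE_j+\sum_j\|\hat\rho_j\|^2\le m\big(\langle\bar y,e\rangle-\|\bar y\|^2\big)\le\frac{mR^2}4.$$
Convexity and smoothness of $f$ give $\langle\bar y,e\rangle\ge\|\bar y\|^2$ and $\|\bar y\|\le R$. Since $a\ge2$,
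$$\|\hat z_0\|^2=\|e-a\bar y\|^2\le R^2+(a^2-2a)\|\bar y\|^2\le\frac{R^2}{\tau^2}\le\frac{R^2}\sigma.$$
Also $\sigma\le\tau^2\le\tau$, so $m/(4\Omega)\le1/\sigma$. Hence $\Phi_0/\Omega\le2R^2/\sigma$, and Lemma 3 yields
$$\mathbb E\|\hat z_k\|^2\le2(\kappa+1)(1-\tau/m)^kR^2.$$

Since $\langle\hat v_k,\hat w_k\rangle\ge0$, we have $\|\hat w_k\|\le\|\hat z_k\|$. This proves the distance bound.

Smoothness of $f$ and the inclusion $v_k\in\partial g(w_k)$ give
$$F(w_k)-F^*\le\tfrac12\|\hat w_k\|^2+\langle\hat v_k,\hat w_k\rangle\le\tfrac12\|\hat z_k\|^2.$$
Restoring $L$ proves the bound on function values. The last claim follows from $R^2\le2[F(\tilde w^0)-F^*]/\mu$. ∎

**Proof of Theorem 2** (Non-strongly convex regularizer with STM).

Let $F_\mu=F+\frac\mu2\|\cdot-\tilde w^0\|^2$, with minimizer $w_\mu$. Then $F_\mu(w_\mu)\le F^*+\mu R^2/2$. Since $F(w_\mu)\ge F^*$, this implies $\|w_\mu-\tilde w^0\|\le R$. Apply Theorem 1 to $F_\mu$ and use $F\le F_\mu$ to obtain the first claim.

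If $F$ is $4\mu$-strongly convex, then $R^2\le[F(\tilde w^0)-F^*]/(2\mu)$. The bound is then at most
$$\Big(\tfrac12\kappa(\kappa+1)C_*^s+\tfrac14\Big)[F(\tilde w^0)-F^*]\le\tfrac12[F(\tilde w^0)-F^*].$$
Apply this to each run, conditionally on its starting point. ∎

**Proof of Theorem 3** (Matching lower bound).

Use the constants of Lemma 7. The columns of $T$ sum to $\lambda$. In (10), a full round therefore multiplies $\sum_jp_j$ by $\lambda$, and a sampled round multiplies its expectation by $1-(1-\lambda)/m$. Hence
$$p_*=\lambda^J\Big(1-\frac{1-\lambda}m\Big)^K.$$
As $\delta\to0$, this tends to $(1-\tau)^J(1-\tau/m)^K$. Choose $\delta$ and $\zeta$ small enough and apply Lemma 6. ∎

**Proof of Theorem 4** (Other sampling rules).

(a) Use the constants of Lemma 7. Let $\Pi$ be the diagonal matrix of the sampling probabilities $\pi_j$, and put $M=I-\Pi(I-T)$. By (10),
$$p_*=\frac\lambda m\mathbf1^\top M^K\mathbf1.$$
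The entries of $M$ are non-negative, so $\mathbf1^\top M^K\mathbf1$ is at least the $K$-th power of the spectral radius of $M$.

If all $\pi_j>0$, then $M$ is similar to the symmetric matrix $I-\Pi^{1/2}(I-T)\Pi^{1/2}$. The Rayleigh quotient of this matrix at $\Pi^{-1/2}\mathbf1$ is
$$1-\frac{m(1-\lambda)}{\sum_j1/\pi_j}\ge1-\frac{1-\lambda}m.$$
Therefore $p_*\ge\frac\lambda m\big(1-\frac{1-\lambda}m\big)^K$. By continuity, this also holds when some $\pi_j$ vanish. Conclude as in Theorem 3.

(b) Take $D=0$, $A=m\mu$ and $P=\sqrt{A(1+A)}-A\in(0,1)$. Then $\beta=0$, and as $\delta\to0$,
$$\alpha\to\frac{(\sqrt{1+A}-\sqrt A)^2}{1+A}=\Big(1-\sqrt{\frac m{m+\kappa}}\Big)^2.$$
If index $j$ is chosen $K_j$ times, the final value of $p_j$ is $\alpha^{K_j}$. The arithmetic–geometric mean inequality gives $p_*\ge\alpha^{K/m}$. Lemma 6 completes the proof. ∎
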